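# Newton-like methods with increasing radius of convergence and their optimality in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the radius of convergence of an iterative method can grow with the number $q$ of evaluations per iteration. The equation is posed on an infinite-dimensional real Hilbert space. Its derivative is continuous and satisfies a center-Lipschitz condition, with known constant $L_0$, on the ball of radius $3/L_0$ about a simple solution. The radius refers to a ball in which every iteration is guaranteed to reduce the error by a fixed factor. We prove that the largest such radius is $\big(1-\Theta((\log q)^{-4})\big)/L_0$ as $q\to\infty$. This rate is attained by a deterministic multistep Newton-like method whose order also increases with $q$. No method has a better rate, even if it is randomized and uses derivatives of all orders. Consequently, $\exp(\Theta(\delta^{-1/4}))$ evaluations are necessary and sufficient, in the worst case, to halve an initial error of at most $(1-\delta)/L_0$ as $\delta\to0$. The constants are explicit but far apart, so the results are of an asymptotic nature.

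**Keywords** Newton-like methods · Radius of convergence · Center-Lipschitz condition · Lower complexity bounds · Hilbert space

**Mathematics Subject Classification** 65J15 · 65H10 · 65Y20 · 47J25

## 1 Introduction

An iterative method for a nonlinear equation is judged by its speed near the solution and by the distance from which it is sure to converge. This paper deals with the second property. We consider the equation $F(x)=0$, where $F:\Omega\subseteq X\to Y$, $X$ is a real Hilbert space, $Y$ is a Banach space, and $x^*$ is a solution at which the derivative is invertible.

The standard of comparison is Newton's method
$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k).\tag{1}$$
If $F'(x^*)^{-1}F'$ has Lipschitz constant $L$, its radius of convergence is $2/(3L)$ [11, 14]. Much later work, for example [1, 16], makes use of the center-Lipschitz condition
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|.\tag{2}$$
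Under (2) alone, the usual estimate for (1) gives the radius $2/(5L_0)$. No radius can exceed $1/L_0$, since both zeros of $x-L_0x^2/2$ satisfy (2).

Sharma, Argyros and Kumar [13] studied multistep methods that freeze the derivatives and append further steps to raise the order. The radii they obtain decrease as steps are added. In their Example 2, where $1/L_0\approx0.0667$, one more step lowers the radius from $0.0214$ to $0.0126$. This raises the question of how the best possible radius depends on the number of evaluations.

Local convergence theorems such as [13, Theorem 3] establish an estimate
$$\|x_1-x^*\|\le c\,\|x_0-x^*\|\quad\text{whenever }\|x_0-x^*\|\le r,\qquad c<1.\tag{3}$$
Let $\varrho_q$ be the supremum of all $r$ for which some method with $q$ evaluations satisfies (3), with one constant $c$, for every continuously differentiable $F$ obeying (2) on the ball of radius $3/L_0$ about $x^*$. The method may use the value of $L_0$. Our main result is that, for infinite-dimensional $X$ and all large $q$,
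$$\frac{c_1}{(\log q)^4}\le 1-L_0\varrho_q\le\frac{c_2}{(\log q)^4},\tag{4}$$
where $c_1,c_2>0$ are absolute constants.

The method that attains (4) is built from the following $n$-step scheme, started at a point $x$:
$$
\begin{aligned}
u_1&=v_1=0,\\
u_j&=\beta\sum_{i<j}\frac{u_i-h\,\mathcal R(v_i)}{j-i},\qquad
v_j=\beta\sum_{i<j}\frac{v_i+h\,u_i}{j-i},\qquad j=2,\dots,n.
\end{aligned}\tag{5}
$$
Here $h,\beta>0$ are parameters, and $\mathcal R$ is one of the frozen Newton corrections
$$\mathcal R(v)=F'(x)^{-1}F(x+P_rv)+v-P_rv,\tag{6}$$
$$\mathcal R(v)=a\,F'(x)^{-1}F(x+v/a),\qquad a=\max\{1,L_0\|v\|\},\tag{7}$$
where $P_r$ is the projection onto the closed ball of radius $r$ about $0$. One run of (5) needs one derivative and at most $n$ values of $F$.

The closest earlier work known to us is that of Traub and Woźniakowski [15]. They showed that, for analytic operators, the radius of interpolatory iterations can increase with their order. Those iterations use higher derivatives, which (2) does not control. Bounds on the *order* attainable with a given number of evaluations were recently proved in [3, 4], and lower complexity bounds for other classes of nonlinear equations appear in [5, 17]. We know of no earlier determination of the growth of $\varrho_q$.

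Several of our tools come from elsewhere. The correction (6) has the form of Robinson's normal map [12]. The weights in (5) exploit the logarithmic growth of the triangular truncation of Hilbert's matrix [7]. Adding quadratic inequalities along a trajectory is the method of integral quadratic constraints [8, 9]. The lower bound combines Krylov subspace arguments [10] with the random rotation of a chain of coordinates, as in [2].

In Sect. 2 we analyze (5) with the correction (6), which leads to the exponent $2$ in place of $4$. In Sect. 3 the correction (7) is used to reach the exponent $4$. Sect. 4 shows that no method can do better. Finally, Sect. 5 derives (4) and the resulting bounds on the cost of solving the equation.

## 2 Convergence-I

We write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. The following hypotheses (A) are used throughout.

(a1) $\Omega$ is an open subset of a real Hilbert space $X$, and $F:\Omega\to Y$ is continuously Fréchet differentiable.

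(a2) $F(x^*)=0$, and $F'(x^*)$ has a bounded inverse.

(a3) $U(x^*,3/L_0)\subseteq\Omega$, and (2) holds on this ball, where $L_0>0$.

After rescaling, we assume in Sects. 2–4 that $L_0=1$. Put $G=F'(x^*)^{-1}F$. For the starting point $x\in U(x^*,1)$ of (5), put $e=x-x^*$ and $J=G'(x)$. Condition (2) and integration give
$$\|J-I\|\le\|e\|,\qquad \|G(y)-(y-x^*)\|\le\tfrac12\|y-x^*\|^2\quad\text{for }y\in U(x^*,3).\tag{8}$$
In particular, $J$ is invertible and $F'(x)^{-1}F=J^{-1}G$.

Let $T$ be the $n\times n$ matrix with $T_{ji}=1/(j-i)$ for $i<j$ and zero entries otherwise. Let $H=\sum_{l=1}^{n-1}1/l\ge\log n$, and let $\mathbf 1\in\mathbb R^n$ be the vector of ones.

**Lemma 1** *In the Euclidean norm,*
$$\|T\|\le H,\qquad \|T-T^\top\|\le\pi,\qquad \|T^\top T-TT^\top\|\le\pi^2,\qquad \|H\mathbf 1-T^\top\mathbf 1\|\le\sqrt{2n}.$$

*Proof* The row and column sums of $T$ are at most $H$, which gives the first bound.

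The doubly infinite matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has the symbol $\mathrm i(\pi-t)$, $0<t<2\pi$. Its norm is therefore $\pi$, and $T-T^\top$ is a section of it.

Take the columns $1,\dots,n$ of this matrix, and let $C_+$ and $C_-$ be the blocks formed by the rows $j>n$ and $j<1$. Both $T^\top T+C_+^\top C_+$ and $TT^\top+C_-^\top C_-$ have the $(i,i')$ entry $\sum_{l\ge1}1/(l(l+|i-i'|))$. Hence $T^\top T-TT^\top$ is a difference of two positive semidefinite matrices of norm at most $\pi^2$, which gives the third bound.

Finally,
$$\|H\mathbf 1-T^\top\mathbf 1\|^2=\sum_{i=1}^{n-1}\Big(\sum_{l=i}^{n-1}\frac1l\Big)^2=\sum_{l,l'=1}^{n-1}\frac1{\max\{l,l'\}}\le2n.\qquad\square$$

We regard sequences such as $u=(u_1,\dots,u_n)$ as elements of the Hilbert space $X^n$. A real $n\times n$ matrix acts on $X^n$ with the same norm as on $\mathbb R^n$. For $a\in\mathbb R^n$ we write $ae=(a_1e,\dots,a_ne)$. Define
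$$A=I-\beta T,\qquad S=A^\top-A,\qquad K=h(A^{-1}-I)=h\sum_{l\ge1}(\beta T)^l.$$
The sum is finite, $K$ has nonnegative entries, and $\|S\|\le\pi\beta$. For a run of (5), put
$$f_j=J\mathcal R(v_j),\qquad w=(K-K^\top)u=hA^{-\top}SA^{-1}u.\tag{9}$$

**Lemma 2** *Suppose that (A) holds and $\|e\|^2\le1-\varepsilon$ with $\varepsilon>0$. Then, for either correction, $v=Ku$ and*
$$\|Kf\|^2+\varepsilon\|u\|^2+2\langle f,v\rangle\le2\langle f,w\rangle.\tag{10}$$

*Proof* With $g_j=\mathcal R(v_j)$, scheme (5) reads $Au=-h\beta Tg$ and $Av=h\beta Tu$. Thus $u=-Kg$ and $v=Ku$. Since $J$ is linear and is the same at every step, $Ju_j=-(Kf)_j$. By (8),
$$\|Kf+u\|^2=\sum_j\|(J-I)u_j\|^2\le(1-\varepsilon)\|u\|^2.$$
Expanding and using $\langle Kf,u\rangle=\langle f,v\rangle-\langle f,w\rangle$ gives (10). $\square$

**Theorem 1** *Suppose that (A) holds with $L_0=1$. Let $0<\varepsilon<1$, $r=\sqrt{1-\varepsilon}$ and $\log n\ge100/\sqrt\varepsilon$. Run (5) with the correction (6), $h=1$ and $\beta=1/H$, and set*
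$$\Phi(x)=x+\frac1n\sum_{j=1}^nv_j.$$
*Then $\|\Phi(x)-x^*\|\le\frac1{10}\|x-x^*\|$ for every $x\in\bar U(x^*,r)$.*

*Proof* Put $z_j=e+v_j$. We first show that
$$\|f_j-z_j\|\le r\|z_j\|.\tag{11}$$
If $\|v_j\|\le r$, then $\|z_j\|\le2r$, and (11) follows from (8). Otherwise write $v_j=tp$ with $\|p\|=1$ and $t>r$. Then $f_j=G(x+rp)+(t-r)Jp$, so that
$$\|f_j-z_j\|\le\tfrac12\|e+rp\|^2+r(t-r)\le r\langle e,p\rangle+rt=r\langle z_j,p\rangle.$$
This proves (11).

Squaring (11) and summing over $j$, we get $\|f\|^2+\varepsilon\|z\|^2\le2\langle f,v+\mathbf 1e\rangle$. Adding (10) and using (9) yields
$$\|f\|^2+\|Kf\|^2+\varepsilon\big(\|z\|^2+\|u\|^2\big)\le2\big\langle A^{-1}f,\;SA^{-1}u+(A^\top\mathbf 1)e\big\rangle.\tag{12}$$
Here $A^{-1}f=f+Kf$ and $A^{-1}u=u+z-\mathbf 1e$. By Lemma 1, $\|A^\top\mathbf 1\|\le\beta\sqrt{2n}$. Set
$$M=\|f\|+\|Kf\|,\qquad Z=\|z\|+\|u\|,\qquad D=\pi\beta Z+(\pi+\sqrt2)\beta\sqrt n\,\|e\|.$$
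Then (12) implies
$$\tfrac12M^2+\tfrac12\varepsilon Z^2\le2MD\le\tfrac12M^2+2D^2.$$
Hence $\sqrt\varepsilon\,Z\le2D$, that is,
$$(H\sqrt\varepsilon-2\pi)Z\le2(\pi+\sqrt2)\sqrt n\,\|e\|.$$
Since $H\sqrt\varepsilon\ge100$, we conclude that $\|\Phi(x)-x^*\|\le\|z\|/\sqrt n\le\|e\|/10$. $\square$

## 3 Convergence-II

Theorem 1 needs $\exp(O(\varepsilon^{-1/2}))$ evaluations when $\|e\|^2=1-\varepsilon$. We now show that $\exp(O(\varepsilon^{-1/4}))$ evaluations produce a list of points, for one of which the margin $\varepsilon$ has grown to a multiple of $\sqrt\varepsilon$. Throughout this section,
$$0<h\le\frac1{100},\qquad \eta=\frac h{20},\qquad \log n\ge\frac{2000}h.\tag{13}$$

**Lemma 3** *Suppose that (A) and (13) hold, and that $0.95\le\|e\|\le\sqrt{1-h^4}$. Run (5) with the correction (7) and $\beta=(1-h)/H$. Then one of the vectors $p\in\{v_1,\dots,v_n,w_1,\dots,w_n\}$ satisfies $|\langle e,p\rangle|>\eta\|p\|$.*

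*Proof* Suppose, to the contrary, that
$$|\langle e,v_j\rangle|\le\eta\|v_j\|,\qquad|\langle e,w_j\rangle|\le\eta\|w_j\|,\qquad j=1,\dots,n.\tag{14}$$
Put
$$a_j=\max\{1,\|v_j\|\},\qquad y_j=v_j/a_j,\qquad b_j=f_j-a_je,\qquad m_j=\|y_j\|^2+2\langle e,y_j\rangle.$$
We have $f_j=a_jG(x+y_j)$ and $\|e+y_j\|^2\le1+m_j$. So (8) gives $\|b_j-v_j\|\le\frac12a_j(1+m_j)$. On the other hand,
$$\|b_j-v_j\|^2=\|b_j\|^2-2\langle f_j,v_j\rangle+a_j^2m_j.$$
Since either $a_j=1$ or $\|y_j\|=1$, we have $0\le a_j(1-\|y_j\|^2)\le1$. Together with (14), this gives
$$\|b_j\|^2-2\langle f_j,v_j\rangle\le\tfrac14a_j^2(1-m_j)^2\le\big(\tfrac12+\eta\|v_j\|\big)^2.$$
We sum over $j$, add (10) with $\varepsilon=h^4$, and use $f=b+ae$ and (14). It follows that
$$E^2:=\|Kf\|^2+\|b\|^2+h^4\|u\|^2\le2\big(\|b\|+\eta\|a\|\big)\|w\|+\big(\tfrac12\sqrt n+\eta\|v\|\big)^2.\tag{15}$$
We shall bound every term on the right by a multiple of $E$.

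Since $\|\beta T\|\le1-h$, we have $\|A^{-1}\|\le1/h$ and $\|K\|\le1$. From $(Ka)e=Kf-Kb$ we get $0.95\|Ka\|\le\sqrt2\,E$. The entries of $K$ are nonnegative, and $a_j$ dominates both $\|v_j\|$ and $1$. Therefore
$$\max\{\|Kv\|,\|K\mathbf 1\|\}\le\|Ka\|\le1.5E.\tag{16}$$

By Lemma 1, $\|A^\top\mathbf 1\|\le(h+\sqrt2\beta)\sqrt n$. Also $\langle A^{-1}\mathbf 1,A^\top\mathbf 1\rangle=n$ and $\beta\le h/2000$. Hence
$$\|K\mathbf 1\|\ge h\|A^{-1}\mathbf 1\|-h\sqrt n\ge\Big(\frac h{h+\sqrt2\beta}-h\Big)\sqrt n\ge0.98\sqrt n,$$
and (16) gives
$$\sqrt n\le1.6E.\tag{17}$$

To estimate $w$, we use the identity
$$SA=A^\top S+(A^\top A-AA^\top)-S^2.$$
By Lemma 1 it implies $\|A^{-\top}SA\|\le\pi\beta+2\pi^2\beta^2/h\le h/600$. Since $hA^{-1}=hI+K$, formula (9) can be written as $w=h^{-1}(A^{-\top}SA)(hI+K)^2u$. Thus
$$600\|w\|\le h^2\|u\|+2h\|v\|+\|Kv\|\le2.5E+2h\|v\|.\tag{18}$$
Moreover, $\|v\|^2=\langle v,K^\top u+w\rangle\le\|Kv\|\|u\|+\|v\|\|w\|$, so that
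$$h\|v\|\le\big(\|Kv\|\,h^2\|u\|\big)^{1/2}+h\|w\|\le1.25E+h\|w\|.\tag{19}$$

From (17)–(19) and $\|a\|\le\sqrt n+\|v\|$ we obtain
$$\|w\|\le0.01E,\qquad h\|a\|\le1.4E,\qquad\eta\|v\|\le\eta\|a\|\le0.07E.$$
Substitution in (15) gives $E^2\le(2\cdot1.07\cdot0.01+0.87^2)E^2\le0.8E^2$. So $E=0$, which contradicts (17). $\square$

One iteration $x_k\mapsto x_{k+1}$ of our method (M) consists of three stages.

(M1) Perform the run of Lemma 3 at $x=x_k$, and compute $w$ from (9). The *trial points* are $x_k$ and the points $x_k\pm\eta p/\|p\|$, where $p$ ranges over the nonzero vectors among the $v_j$ and $w_j$.

(M2) For each trial point $\xi$, compute $y=\Phi(\xi)$ as in Theorem 1 with $\varepsilon=\eta^2$. Then take the frozen steps
$$z^{(0)}=y,\qquad z^{(i)}=z^{(i-1)}-F'(y)^{-1}F(z^{(i-1)}),\qquad i=1,\dots,n.$$
Discard $\xi$ as soon as a required inverse fails to exist or some $z^{(i)}$, $i\ge0$, lies outside $\bar U(x_k,2)$.

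(M3) Among the resulting points $z^{(n)}$ that lie in $\bar U(x_k,1)$, let $x_{k+1}$ be one that minimizes $\|F'(x_k)^{-1}F(z^{(n)})\|$.

There are at most $4n+1$ trial points. One iteration therefore uses at most $(n+1)+(4n+1)(2n+3)\le9n^2$ evaluations, of which at most $8n+3$ are evaluations of $F'$.

**Theorem 2** *Suppose that (A) holds with $L_0=1$, and let $h$ and $n$ satisfy (13). If $\|x_0-x^*\|\le\sqrt{1-h^4}$, then method (M) is well defined and*
$$\|x_{k+1}-x^*\|\le\tfrac1{10}\|x_k-x^*\|^{n+1},\qquad k=0,1,2,\dots\tag{20}$$
*In particular, $\{x_k\}$ converges to $x^*$ with order at least $n+1$.*

*Proof* By induction it suffices to treat $k=0$. Put $e=x_0-x^*$. All evaluations take place in $\bar U(x_0,2)\subset U(x^*,3)$.

Some trial point $\xi$ satisfies
$$\|\xi-x^*\|\le\min\big\{\|e\|,\sqrt{1-\eta^2}\big\}.$$
If $\|e\|<0.95$, we may take $\xi=x_0$. Otherwise take the vector $p$ of Lemma 3. For one choice of sign, $\big\|e\pm\eta p/\|p\|\big\|^2\le\|e\|^2-\eta^2$.

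For this $\xi$, Theorem 1 gives $s:=\|y-x^*\|\le\|e\|/10$. If $\|z-x^*\|=t\le s$, then (2) and (8) give
$$\|z-F'(y)^{-1}F(z)-x^*\|\le\frac{st+t^2/2}{1-s}\le\tfrac53\,st.\tag{21}$$
Hence $\xi$ is not discarded, and its final point has an error
$$t_0\le\tfrac1{10}6^{-n}\|e\|^{n+1}\le10^{-3}h^8\|e\|^{n+1}.$$
Here we used $6^n\ge\exp(2000/h)\ge(250/h)^8$. Put $\delta=h^4/2$. Then $\|e\|\le1-\delta$ and $t_0\le\delta$, so this final point lies in $\bar U(x_0,1)$.

Now let $z\in\bar U(x_0,1)$ be arbitrary, and put $t=\|z-x^*\|\le2-\delta$. By (8) we have $\delta t/2\le\|G(z)\|\le2t$, $\|J\|\le2$ and $\|J^{-1}\|\le1/\delta$, where $J=G'(x_0)$. Therefore
$$\delta t/4\le\|F'(x_0)^{-1}F(z)\|\le2t/\delta.$$
The point selected in (M3) thus has an error of at most $8t_0/\delta^2=32h^{-8}t_0$, which proves (20). $\square$

## 4 Optimality

In this section, a *method with $q$ evaluations* starts from $x_0$, chooses $q$ points one after another, and then returns a point $x_1$. At each chosen point it receives the value of $F$ and all derivatives of $F$ that exist there. Each choice is an arbitrary measurable function of $x_0$, the earlier answers and a random seed. The steps need not be Newton-like.

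**Theorem 3** *Let $0<h\le1/1000$, $0<\tau<1$ and*
$$1\le q\le\tfrac1{20}\exp\Big(\frac1{1000h}\Big).\tag{22}$$
*There is an integer $m=m(h,q,\tau)$ with the following property. Let $\dim X\ge m$ and $x_0\in X$, and let any method with $q$ evaluations be given. Then there is a $C^\infty$ map $F:X\to X$ such that*

(i) *$F$ satisfies (A) with $L_0=1$, and (2) holds on all of $X$;*

(ii) *$0.99\le\|x_0-x^*\|\le1-h^4/4$;*

(iii) *$\|x_1-x^*\|\ge(1-\tau)\|x_0-x^*\|$ with probability at least $1-\tau$.*

The proof rests on three lemmas. We fix $h$ and $q$ as in the theorem, and put $\theta=1000h$ and $d=\sqrt{1-h^4}$. Consider the slit annulus
$$\Sigma=\{\zeta=\exp(s+\mathrm i\varphi):\ |s|\le1,\ |\varphi|\le\pi-\theta\},$$
with the weight $\sigma(\zeta)=\cos(\varphi/2)$.

**Lemma 4** *For each $\zeta_0\in[0,1]$ there are finitely many points $\zeta_l\in\Sigma$ and numbers $\nu_l\in\mathbb C$, $l\ge1$, with $\sum_l|\nu_l|\le4$, such that*
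$$p(\zeta_0)=\sum_{l}\nu_l\,\sigma(\zeta_l)\,p(\zeta_l)$$
*for every polynomial $p$ of degree at most $q$.*

*Proof* Suppose that $\deg p\le q$ and $\sigma|p|\le1$ on $\Sigma$. We claim that $|p(\zeta_0)|\le4$.

The disc $|\zeta-1|\le\frac12$ lies in $\Sigma$, and $|p|\le2$ on it. Apply the maximum principle to $p(\zeta)/(\zeta-1)^q$ outside this disc. We obtain $|p(\zeta)|\le2\cdot8^q\le\exp(3q)$ for $|\zeta|\le\exp(1)$.

On the rectangle $|s|\le1$, $|t|\le\theta$, consider the subharmonic function
$$\log\big(\sin(\theta/2)\,|p(-\exp(s+\mathrm it))|\big).$$
It is at most $0$ for $|t|=\theta$ and at most $3q$ for $|s|=1$. Since $\cos1>\frac12$, it is dominated by the harmonic function
$$6q\,\frac{\cosh(s/\theta)\cos(t/\theta)}{\cosh(1/\theta)}.$$
For $s=0$ the latter is at most $12q\exp(-1/\theta)\le0.6<\log2$, by (22).

It follows that $\cos(\varphi/2)\,|p(\exp(\mathrm i\varphi))|\le2$ for all $|\varphi|\le\pi$. This means that $|(1+\zeta)p(\zeta)|\le4$ on the unit circle, and the maximum principle proves the claim.

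The functionals $p\mapsto\sigma(\zeta)p(\zeta)$, $\zeta\in\Sigma$, form a compact set in a finite-dimensional space, so their absolutely convex hull is closed. By the claim and the separation theorem, this hull contains the functional $p\mapsto p(\zeta_0)/4$. $\square$

**Lemma 5** *There are a finite-dimensional Euclidean space $X_0$, linear operators $J,B$ on $X_0$, and vectors $e,f\in X_0$ such that*
$$\|e\|=d,\quad\|f-e\|\le4h^2,\quad\|J-I\|\le d,\quad\|B-I\|^2\le d^2-8h^2,\quad\|B-J\|\le h/6.\tag{23}$$
*Moreover, $e$ is orthogonal to $V_q$, where $V_0=\{0\}$ and*
$$V_k=\operatorname{span}\{(J^{-1}B)^iJ^{-1}f:\ 0\le i<k\}.$$

*Proof* Apply Lemma 4 with $\zeta_0=h^2/15$. Write $\zeta_l=\exp(s_l+\mathrm i\varphi_l)$ and $\sigma_l=\sigma(\zeta_l)$ for $l=1,\dots,\ell$. Note that $\sigma_l\ge\sin(\theta/2)\ge300h$.

Let $X_0=\mathbb R\times\mathbb C^\ell$ with its real inner product. Define $J=\operatorname{diag}(1,j_1,\dots,j_\ell)$ and $B=\operatorname{diag}(1,b_1,\dots,b_\ell)$ by
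$$j_l=\frac{h^4}{\sigma_l}\exp(-\mathrm i\varphi_l/2),\qquad b_l=\frac{15h^2}{\sigma_l}\exp(s_l+\mathrm i\varphi_l/2).$$
Then
$$\operatorname{Re}j_l=h^4,\qquad|j_l|\le h^3/300,\qquad\operatorname{Re}b_l\ge5h^2,\qquad|b_l|\le0.14h.$$
These imply the three operator bounds in (23). Also $b_l/j_l=\zeta_l/\zeta_0$.

Choose $y,y'\in\mathbb C^\ell$ with
$$y_l'\,\overline{y_l}=-\nu_l\sigma_lj_l,\qquad|y_l|=|y_l'|=h^2|\nu_l|^{1/2}.$$
Put $e=\alpha(1,y)$ and $f=\alpha(1,y')$, where $\alpha\in(0,1)$ is chosen so that $\|e\|=d$. Then $\|f-e\|\le\|y\|+\|y'\|\le4h^2$. For every real polynomial $p$ of degree at most $q$, Lemma 4 gives
$$\langle p(J^{-1}B)J^{-1}f,\,e\rangle=\alpha^2\Big(p(1)-\operatorname{Re}\sum_l\nu_l\sigma_l\,p(\zeta_l/\zeta_0)\Big)=0.\qquad\square$$

Next we turn this linear model into a nonlinear map that reveals the spaces $V_k$ one at a time. Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put $\Pi=\Pi_q$. We shall use Kirszbraun's theorem [6]: a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space.

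**Lemma 6** *Let $0<\kappa\le1/100$. There are a $C^\infty$ map $N:X_0\to X_0$ and a number $\gamma>0$ such that*
$$N(0)=0,\qquad\|N'(z)\|\le(1+9\kappa)\|z\|\quad\text{for all }z\in X_0,\tag{24}$$
*and the map $\Gamma(u)=J^{-1}\big(e+u+N(e+u)\big)-u$ satisfies*
$$\Gamma(u)=\Gamma(\Pi_{k-1}u)\in V_k\quad\text{whenever }\operatorname{dist}(u,V_{k-1})<\gamma,\ 1\le k\le q.\tag{25}$$

*Proof* *Step 1: values on $e+V_q$.* Choose a smooth function $\chi_0$ with $0\le\chi_0'\le11$ that equals $0$ on $(-\infty,\frac1{32}]$ and $1$ on $[\frac18,\infty)$. Put $\chi=\chi_0^2$. For $u\in V_q$, define
$$\Psi(u)=\chi(\tfrac12\|u\|^2)(B-J)u,\qquad M(u)=f-e+(J-I)u+\Psi(u).$$
Note that $\|\Psi'\|\le\frac h6(1+\frac{22}4)\le2h$. We claim that
$$\|M(u)\|\le\tfrac12(d^2+\|u\|^2).\tag{26}$$
If $\|u\|\ge\frac12$, then $M(u)=f-e+(B-I)u$. Its norm is at most $4h^2+\frac12(\|B-I\|^2+\|u\|^2)$, and (23) applies. If $\|u\|<\frac12$, then $\|M(u)\|\le4h^2+d\|u\|$, and $4h^2\le\frac12(d-\|u\|)^2$. This proves (26).

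Let $u,u'\in V_q$, with $t=\frac12\|u\|^2\ge t'=\frac12\|u'\|^2$. Then
$$M(u)-M(u')=\big[(1-\chi(t))(J-I)+\chi(t)(B-I)\big](u-u')+(\chi(t)-\chi(t'))(B-J)u'.$$
By (23), $\|B-I\|\le d-4h^2$. The last term vanishes unless $\|u'\|\le\frac12$, and $0\le\chi(t)-\chi(t')\le22\chi_0(t)(t-t')$. Hence
$$\|M(u)-M(u')\|\le(1-4h^2\chi(t))\,d\|u-u'\|+2h\chi_0(t)(t-t').$$
Since $(1-4h^2\chi)^2+4h^2\chi\le1$, the Cauchy–Schwarz inequality gives
$$\|M(u)-M(u')\|^2\le d^2\|u-u'\|^2+(t-t')^2.\tag{27}$$

*Step 2: extension to $X_0$.* For $z=\xi e/d+y$ with $\xi\in\mathbb R$ and $y\perp e$, define
$$Q(z)=\big(\tfrac12(\xi^2-\|y\|^2),\ \xi y\big)\in\mathbb R\times X_0.$$
Then $\|Q(z)\|=\frac12\|z\|^2$. For an increment $\dot z=\dot\xi e/d+\dot y$ we have
$$\|Q'(z)\dot z\|^2=\dot\xi^2(\xi^2+\|y\|^2)+\xi^2\|\dot y\|^2+\langle y,\dot y\rangle^2\le\|z\|^2\|\dot z\|^2.$$
By (26) and (27), the assignment $0\mapsto0$, $Q(e+u)\mapsto M(u)$ for $u\in V_q$, is 1-Lipschitz. Extend it by Kirszbraun's theorem. Mollify the extension with a kernel supported in a ball of radius $\gamma$, to be fixed in Step 4, and subtract the value at $0$. Composing with $Q$, we obtain a smooth map $N_1$ with
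$$N_1(0)=0,\qquad\|N_1'(z)\|\le\|z\|,\qquad\|N_1(e+u)-M(u)\|\le2\gamma\quad\text{for }u\in V_q.$$

*Step 3: a model near $e+V_q$.* Choose an orthonormal basis $\{p_i\}$ of $V_q$ such that each $V_k$, $k\le q$, is spanned by the $p_i$ with $i\le k$. Choose a smooth function $\psi_0$ that vanishes on $[-\gamma,\gamma]$ and satisfies $0\le\psi_0'\le1$ and $|\psi_0(t)-t|\le2\gamma$. For $z=e+u\in X_0$, put
$$\psi(u)=\sum_i\psi_0(\langle u,p_i\rangle)p_i,\qquad N_2(z)=f-e+(J-I)u+\Psi(\psi(u)),\qquad\Delta=\|u-\Pi u\|.$$
If $\|\Pi u\|<\frac14$, then $\Psi\circ\psi$ vanishes near $u$, so $\|N_2'(z)\|\le d$. Otherwise $\|N_2'(z)\|\le d+2h\le(d^2+\frac1{16})^{1/2}$. In both cases,
$$\|N_2'(z)\|\le\|e+\Pi u\|\le\|z\|+\Delta.$$
Comparing both $N_1(z)$ and $N_2(z)$ with $M(\Pi u)$, we also find
$$\|N_1(z)-N_2(z)\|\le\Delta(\|z\|+\Delta)+\Delta+3\gamma\sqrt q.\tag{28}$$

*Step 4: gluing.* The integral of $1/t$ diverges at $0$. Hence there are $\kappa'\in(0,\kappa)$ and a smooth function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\kappa']$, vanishes on $[\kappa,\infty)$, and satisfies $t|\omega'(t)|\le\kappa$. Take
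$$\gamma=\frac{\kappa'}{3\sqrt q},\qquad N=N_1+\omega(\Delta)(N_2-N_1).$$
The map $N$ is smooth. It equals $N_1$ where $\Delta\ge\kappa$, in particular near $z=0$.

Where $\Delta\le\kappa$ we have $\|z\|\ge\frac12$. If in addition $\Delta\ge\kappa'$, then (28) gives $\|N_1(z)-N_2(z)\|\le\Delta(\|z\|+3)\le7\Delta\|z\|$. So for $\Delta\le\kappa$,
$$\|N'(z)\|\le\|z\|+\kappa+7\kappa\|z\|\le(1+9\kappa)\|z\|.$$
This proves (24).

Finally, let $\operatorname{dist}(u,V_{k-1})<\gamma$. Then $N(e+u)=N_2(e+u)$, so $\Gamma(u)=J^{-1}f+J^{-1}\Psi(\psi(u))$. Moreover, $\psi(u)=\psi(\Pi_{k-1}u)\in V_{k-1}$ and $J^{-1}(B-J)V_{k-1}\subseteq V_k$. This proves (25). $\square$

*Proof of Theorem 3* We may take $x_0=0$. Apply Lemma 6 with $\kappa=h^4/48$. Choose $R>2$ and a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes on $[R,\infty)$, and satisfies $t|\vartheta'(t)|\le\kappa$. For a linear isometry $W:X_0\to X$, define
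$$F_W(x)=x+\vartheta(\|x\|)\,W\Gamma(W^*x),\qquad x^*=-We.$$

We first check the hypotheses. Since $\Gamma(-e)=e$ and $\Gamma'(-e)=J^{-1}-I$, we have $F_W(x^*)=0$ and $F_W'(x^*)^{-1}=I+W(J-I)W^*$. Put $u=W^*x$ and $t=\|x-x^*\|$, so that $\|e+u\|\le t$. Differentiation gives
$$\|F_W'(x^*)^{-1}F_W'(x)-I\|\le\|(1-\vartheta)(J-I)+\vartheta N'(e+u)\|+|\vartheta'|\,\|J\Gamma(u)\|,\tag{29}$$
where $\vartheta$ and $\vartheta'$ are evaluated at $\|x\|$. For $\|x\|\le2$, the right side is at most $(1+9\kappa)t$. For $\|x\|\ge2$, we have $1\le t\le\frac32\|x\|$. Hence $\|J-I\|\le t$ and
$$\|J\Gamma(u)\|=\|e+N(e+u)-(J-I)u\|\le1+t^2+\|x\|\le3t\|x\|.$$
So the right side of (29) is always at most $Lt$, where $L=1+12\kappa=1+h^4/4$.

The map $F(x)=F_W(x/L)$ therefore satisfies (i). Its zero $Lx^*$ has norm $Ld\in[0.99,\,1-h^4/4]$, which is (ii). A method applied to $F$ is, after rescaling, a method applied to $F_W$. It remains to prove (iii) for $F_W$ with a suitable $W$.

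Let $W$ be uniformly distributed among the isometries of $X_0$ into a fixed $m$-dimensional subspace of $X$, independently of the seed. Consider a *simulated run*, in which the $k$-th evaluation is answered with the value and derivatives of
$$F_k(x)=x+\vartheta(\|x\|)\,W\Gamma(\Pi_{k-1}W^*x).$$
The rules of the method are extended arbitrarily to any answers for which they were not defined. Let $y_1,\dots,y_q$ be the points chosen in this run, and let $y_{q+1}$ be its output.

By (25), $F_k$ depends on $W$ only through $W|_{V_k}$. Thus $y_k$ is determined by the seed and $W|_{V_{k-1}}$. Condition on these data. For each unit vector $p\in X_0$ orthogonal to $V_{k-1}$, the vector $Wp$ is uniformly distributed on the unit sphere of a subspace of dimension at least $m-q$. So the conditional mean of $\langle y_k,Wp\rangle^2$ is at most $\|y_k\|^2/(m-q)$.

Put $\lambda=\min\{\tau,\gamma/(2R)\}$. By Markov's inequality, the event
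$$\operatorname{dist}(W^*y_k,V_{k-1})\le\lambda\|y_k\|\quad\text{for all }k=1,\dots,q+1\tag{30}$$
fails with probability at most $(q+1)\dim X_0/(\lambda^2(m-q))$. We choose $m$ so large that this is at most $\tau$. By Fubini's theorem, there is a fixed $W$ for which (30) holds with probability at least $1-\tau$ over the seed.

Suppose that (30) holds, and let $k\le q$. If $\|y_k\|\le R$, then $F_W=F_k$ near $y_k$ by (25). If $\|y_k\|>R$, then both maps equal the identity near $y_k$. By induction on $k$, the run on $F_W$ coincides with the simulated run, so $x_1=y_{q+1}$.

Since $e\perp V_q$, (30) gives $|\langle x_1,x^*\rangle|\le\lambda d\|x_1\|$. Hence
$$\|x_1-x^*\|^2\ge\|x_1\|^2-2\lambda d\|x_1\|+d^2\ge(1-\lambda^2)d^2\ge(1-\tau)^2\|x_0-x^*\|^2.$$
This proves (iii). $\square$

## 5 Applications

We return to an arbitrary $L_0>0$ and combine the preceding results. For a randomized method, the left side of (3) is replaced by its expectation.

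**Theorem 4** *Let $X$ be an infinite-dimensional real Hilbert space, and let $\varrho_q$ be defined by (3) for the class of equations satisfying (A). Then, for all sufficiently large $q$,*
$$\frac14\Big(\frac1{1000\log(20q)}\Big)^4\le1-L_0\varrho_q\le\Big(\frac{2000}{\log\lfloor\sqrt q/3\rfloor}\Big)^4.$$
*These bounds hold for deterministic methods that use $q$ values of $F$ or $F'$. They also hold for the larger class of randomized methods with derivatives of all orders defined in Sect. 4.*

*Proof* For the right inequality, apply Theorem 2 with $n=\lfloor\sqrt q/3\rfloor$ and $h=2000/\log n$. Method (M) uses at most $9n^2\le q$ evaluations, and it satisfies (3) with $c=\frac1{10}$ and $L_0r=\sqrt{1-h^4}\ge1-h^4$.

For the left inequality, put $h=1/(1000\log(20q))$. Suppose that a method satisfies (3) with $L_0r\ge1-h^4/4$. Choose $\tau$ with $(1-\tau)^2>c$. Theorem 3 then gives an equation for which the expected error exceeds $c\|x_0-x^*\|$, a contradiction. $\square$

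Theorem 3 counts all evaluations together, so it also applies to entire runs of methods with memory. Let $\mathcal N(\delta,\varepsilon)$ be the least number of evaluations with which a method finds a point within $\varepsilon/L_0$ of $x^*$, for every equation satisfying (A) and every $x_0\in\bar U(x^*,(1-\delta)/L_0)$. A randomized method is required to succeed with probability at least $\frac12$.

**Corollary 1** *Let $X$ be an infinite-dimensional real Hilbert space, $0<\delta\le10^{-13}$ and $0<\varepsilon\le\frac12$. For either class of methods in Theorem 4,*
$$\tfrac1{20}\exp\big(\tfrac1{1500}\,\delta^{-1/4}\big)\le\mathcal N(\delta,\varepsilon)\le10\exp\big(4000\,\delta^{-1/4}\big)+2\big\lceil\log_2\log_2(1/\varepsilon)\big\rceil.$$

*Proof* The maps $x\mapsto x-x^*$ show that at least one evaluation is needed. The lower bound then follows from Theorem 3 with $h=(4\delta)^{1/4}$ and $\tau=\frac14$.

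For the upper bound, normalize $L_0=1$ and take $h=\delta^{1/4}$ and $n=\lceil\exp(2000/h)\rceil$. One iteration of (M) leaves an error of at most $\frac1{10}$. By (21) with $z=y$, a further $k$ Newton steps leave an error of at most $6^{-2^k}$. $\square$

**Remark** (a) Theorem 2 shows that, in Hilbert space, order and radius can increase together. As $n\to\infty$ with $h=2000/\log n$, the order of (M) tends to infinity and its radius tends to $1/L_0$ at the optimal rate.

(b) Theorems 1 and 2 hold in every dimension with the same constants. Theorem 3 requires a large dimension. Its maps are smooth, but we give no bound on their second derivatives that is uniform in $h$. It therefore does not exclude faster methods in a fixed dimension, or under an additional Lipschitz condition with a prescribed constant.

(c) We have not optimized the constants. Method (M) serves to determine the rate (4) and is not proposed for practical computation. Whether $(1-L_0\varrho_q)(\log q)^4$ has a limit remains open.
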